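\documentclass[reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathtools}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\fr}{\langle}{\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{exmp}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rbf}{rbf}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\hyp}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Thm}{T_{\mathrm{hm}}}
\newcommand{\eps}{\varepsilon}

\title[Lower bounds for the busy period]{Lower bounds for computing the
  synchronous busy period of uniprocessor real-time systems}
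\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  The length $L_a$ of the synchronous busy period limits the search in exact
  uniprocessor schedulability tests. Fixed-point iteration and Singh's
  cutting-plane algorithm CP-KERN compute it in time at most linear in the
  hyper-period $\hyp$, up to a polynomial in the number $n$ of tasks. We study
  how far this can be improved for systems with zero release jitter and
  utilization $U < 1$. We show that computing $L_a$ is strongly NP-hard, and so
  is approximating it within $(nT_{\max})^c$ for some constant $c > 0$, where
  $T_{\max}$ is the largest period. Under SETH (the strong exponential time
  hypothesis), for every $\eps \in (0,1)$, no algorithm with running time
  $\hyp^{1-\eps}\poly(n, T_{\max})$ approximates $L_a$ within $2 - \eps$. Thus,
  under SETH, the dependence of CP-KERN on $\hyp$ has the optimal exponent among
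  all algorithms. We complement these bounds by showing that CP-KERN determines
  $L_a$ within a factor of $2$ in $\Theta(n/(1-U))$ iterations in the worst
  case.

  \smallskip
  \noindent\keywordsname: hard real-time scheduling, busy period, cutting
  planes, strong NP-hardness, fine-grained complexity, inapproximability
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Exact schedulability tests for preemptive uniprocessor FP (fixed-priority) and
EDF (earliest-deadline-first) systems examine a bounded interval of time. A
classical choice is the \emph{synchronous busy period}, which starts when all
tasks release a job together and ends when the processor first catches up with
the released work. If an EDF system with utilization at most one can miss a
deadline, then it can do so in this interval \citep{ripoll,spuri}. In an FP
system with arbitrary deadlines, the busy period of a task and the tasks above
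it determines which jobs of the task must be examined \citep{lehoczky}. We
denote the length of the synchronous busy period by $L_a$.

\citet{singh} reduces constrained-deadline FP schedulability, EDF
schedulability, and the computation of $L_a$ to one problem, \emph{the kernel}.
He shows that fixed-point iteration belongs to a family of cutting-plane
algorithms for the kernel, and that his algorithm CP-KERN has the best
convergence rate in that family. CP-KERN computes $L_a$ in
\begin{equation}
  \label{eq:singh}
  \bigO\left(\frac{\hyp n^2}{\Thm}\right)
\end{equation}
arithmetic operations, where $n$ is the number of tasks, $\hyp$ is the least
common multiple of the periods, and $\Thm$ is their harmonic mean
\citep[Sec.~5.6]{singh}. This bound can be exponential even if the task
parameters are written in unary. Singh remarks that $L_a$ is harder to compute
than $\hyp$, and he expects that branch-and-cut will substantially accelerate
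CP-KERN\@. We ask how much any algorithm can gain over~\eqref{eq:singh}.

Earlier hardness results leave room for a large gain. \citet{er} show that FP
response times cannot be approximated within a constant factor in polynomial
time unless $\mathrm{P} = \mathrm{NP}$, and \citet{ey17} show that FP
schedulability is NP-hard. It follows that computing $L_a$ is NP-hard. However,
these reductions need exponentially large periods, since the FP problems have
pseudo-polynomial algorithms \citep[see, for instance,][]{dj}. Strong hardness
is known for periodic tasks with offsets, through the simultaneous congruences
problem of \citet{lw}, and for EDF schedulability \citep{ey15}. In those
problems, offsets or deadlines can shift the step function of a task to a chosen
residue. The busy period has no such parameters, because it depends only on
execution times and periods. It can be computed in pseudo-polynomial time when
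the utilization $U$ is bounded away from one. To the best of our knowledge, a
pseudo-polynomial algorithm for all $U < 1$ had not been ruled out.

We prove three results for systems with zero release jitter and $U < 1$.
\begin{description}
\item[The exponent of $\hyp$] Computing $L_a$ is strongly NP-hard. Under SETH,
  for every $\eps \in (0,1)$, no algorithm with running time
  $\hyp^{1-\eps}\poly(n, T_{\max})$ approximates $L_a$ within $2 - \eps$ (see
  Section~\ref{sec:seth}).
\item[Larger factors] For some constant $c > 0$, no pseudo-polynomial algorithm
  approximates $L_a$ within $(nT_{\max})^c$ unless $\mathrm{P} = \mathrm{NP}$
  (see Section~\ref{sec:approx}).
\item[CP-KERN at factor two] With one extra check per iteration, CP-KERN
  approximates $L_a$ within $2$ in $\bigO(n/(1-U))$ iterations, however large
  the periods are. This number of iterations is tight (see
  Section~\ref{sec:two}).
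\end{description}

Both hardness results pass through one intermediate problem, which we call a
\emph{sawtooth program} (see Section~\ref{sec:saw}). As \citet{er} observed, the
backlog at time $t$ is a weighted sum of the fractional parts of the numbers
$-t/T_i$, minus a linear term. Small periods supply only the frequencies
$1/T_i$. We obtain every frequency with a small denominator by forcing $t$ to be
a multiple of some auxiliary numbers. The auxiliary numbers are products of a
few members of a small common pool, so they keep the periods polynomial and
increase the hyper-period only by a subexponential factor.

\subsection{Practical concerns: scope of the bounds}

The first two results apply to all algorithms, including branch-and-cut
algorithms with arbitrary cuts. They are worst-case results, and the hard
systems have utilization extremely close to one. This is unavoidable, since
fixed-point iteration is pseudo-polynomial whenever $1/(1-U)$ is. The results do
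not concern the constrained-deadline FP test, whose search ends at a deadline.
The third result may be useful in practice, because an EDF test needs only an
upper bound on $L_a$.

\section{System Models}
\label{sec:models}

We write $[n]$ for $\{1, \dotsc, n\}$ and $\fr{x}$ for $x - \floor{x}$. A
\emph{system} has $n$ sporadic tasks with zero release jitter. Task $i \in [n]$
has a worst-case execution time (\emph{wcet}) $C_i$ and a \emph{period} $T_i$,
both positive integers. Deadlines and priorities play no role. We put $U_i =
C_i/T_i$, $U = \sum_i U_i$, and $\hyp = \lcm_i T_i$, and we always require $U <
1$.

\subsection{The busy period $L_a$}

The request bound function and the busy period are given by
\[
  \rbf(t) = \sum_{i \in [n]} \ceil*{\frac{t}{T_i}} C_i,
  \qquad
  L_a = \min\{t > 0 \mid \rbf(t) \le t\}.
\]
If $t$ satisfies the inequality, then so does $\rbf(t)$, by monotonicity. Thus,
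$L_a = \rbf(L_a)$ is an integer, and $L_a \le \rbf(\hyp) = U\hyp$. We will work
with the \emph{backlog}
\begin{equation}
  \label{eq:delta}
  \delta(t) = \rbf(t) - t = \sum_{i \in [n]} C_i \fr{-t/T_i} - (1-U)t.
\end{equation}
Since $\sum_i C_i \le T_{\max}$, we have $L_a \le T_{\max}/(1-U)$. Since
$(1-U)\hyp$ is a positive integer, we have $1/(1-U) \le \hyp$. Fixed-point
iteration from the initial value $1$ finds $L_a$ in $\bigO(nL_a)$ operations.

An algorithm \emph{approximates $L_a$ within $\rho$} if it returns a number in
$[L_a, \rho L_a]$.

\subsection{CP-KERN}
\label{sec:cp}

$L_a$ is the optimal value of the integer program
\[
  \min\Big\{t \Bigm| t \ge \sum_{i} C_ix_i,\ \ T_ix_i \ge t \text{ and } x_i \in
  \Z_{\ge 1} \text{ for all } i \in [n]\Big\}.
\]
CP-KERN solves the linear relaxation, rounds the optimal $x$ up to obtain new
lower bounds for $x$, and repeats \citep[Sec.~5.3]{singh}. Its dual bounds can
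be described as follows. Let $t_0 = 1$. Then $t_{k+1}$ is the smallest real $t$
with
\begin{equation}
  \label{eq:cp}
  \sum_{i \in [n]} C_i \max\left\{\ceil*{\frac{t_k}{T_i}}, \frac{t}{T_i}\right\}
  \le t.
\end{equation}
Equality holds in~\eqref{eq:cp} at $t = t_{k+1}$, and $\rbf(t_k) \le t_{k+1} \le
L_a$. Thus, the dual bounds increase strictly until they reach $L_a$. An
iteration takes $\bigO(n \log n)$ arithmetic operations, including roundings
\citep[Sec.~5.5]{singh}.

\section{Background}
\label{sec:back}

\subsection{Complexity assumptions}

An algorithm for $L_a$ is \emph{pseudo-polynomial} if its running time is
$\poly(n, T_{\max})$. A problem about systems is \emph{strongly} NP-hard if it
is NP-hard when all wcets and periods are written in unary.

An instance of Max-$k$-SAT consists of an integer $v \ge 0$ and a set of
clauses, each with at most $k$ literals, over $N$ variables. It is a
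yes-instance if some assignment falsifies at most $v$ clauses. The case $v = 0$
is $k$-SAT\@. SETH states that there is no $\eps > 0$ such that, for every $k$,
$k$-SAT can be solved in $\bigO(2^{(1-\eps)N})$ time \citep{ip}. We may assume
that $N$ exceeds any given constant, that no clause is empty or tautological,
and that there are more than $v$ clauses.

\subsection{Primes and residues}

By Chebyshev's estimates, the interval $(q, 2q]$ contains $\Omega(q/\log q)$
primes. We use the Chinese remainder theorem in the following form. If $q_1,
\dotsc, q_r$ are pairwise coprime and have product $Q$, then for every integer
$j$ there is exactly one vector $\theta(j)$ such that
\begin{equation}
  \label{eq:crt}
  \theta_a(j) \in \left\{0, \frac{1}{q_a}, \dotsc, \frac{q_a - 1}{q_a}\right\}
  \text{ for all } a,
  \qquad
  \sum_{a} \theta_a(j) \equiv \frac{j}{Q} \pmod 1.
\end{equation}
Every vector with such entries equals $\theta(j)$ for exactly one $j \in [Q]$,
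and the zero vector corresponds to $j = Q$. Moreover, $\theta_a(j) \equiv
j\theta_a(1) \pmod 1$.

\section{Sawtooth programs}
\label{sec:saw}

A \emph{sawtooth program} of \emph{width} $s$ consists of
\begin{itemize}
\item distinct primes $q_1, \dotsc, q_r \ge 2r$, whose product is denoted $Q$;
\item a function $F(\theta) = \sum_{l \in [m]} w_l \fr{c_l \cdot \theta}$, where
  each $w_l$ is a positive integer and each $c_l \in \Z^r$ has at most $s$
  nonzero entries; and
\item a positive integer $W$.
\end{itemize}
Its \emph{size} $S$ is the largest of $m$, $W$, the primes, the weights, and the
absolute values of the entries of the vectors $c_l$. Note that $Q$ need not be
polynomial in $S$. The \emph{excess} at $j \in [Q]$ is
\[
  E(j) = F(\theta(j)) - Wj/Q.
\]
We will construct a system whose backlog at time $j\hyp/Q$ imitates $E(j)$.

\subsection{Cofactors}

The following lemma supplies the auxiliary numbers mentioned in the
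introduction. It is proved in Appendix~\ref{sec:A}.

\begin{lem}
  \label{lem:cof}
  Fix $s \ge 1$ and $\gamma > 0$. Consider a sawtooth program of size $S$, and
  at most $S$ divisors $d_l$ of $Q$ with $1 < d_l \le S^s$. In $\poly(S)$ time,
  we can compute a nonempty set $\cZ$ of positive integers such that
  \begin{enumerate}
  \item every element of $\cZ$ is coprime to $Q$ and at most $\poly(S)$;
  \item for every $l$, every unit modulo $d_l$ has a representative in $\cZ$;
    and
  \item $\lcm \cZ \le 2^{\bigO(S^\gamma)}$.
  \end{enumerate}
\end{lem}

\subsection{From programs to systems}

Write $c_l \cdot \theta(1) = e_l/d_l$ in lowest terms. Then $d_l$ divides $Q$,
$d_l \le S^s$, and
\[
  \fr{c_l \cdot \theta(j)} = \fr{e_lj/d_l}.
\]
Terms with $d_l = 1$ vanish for all $j$, and we discard them. Take $\cZ$ from
Lemma~\ref{lem:cof}, and let $Z = \lcm\cZ$. For each $l$, choose $z_l \in \cZ$
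with $z_l \equiv -Ze_l^{-1} \pmod{d_l}$. The integer $Z/z_l$ is congruent to
$-e_l$ modulo $d_l$, and hence
\begin{equation}
  \label{eq:term}
  \fr*{\frac{-Zj}{z_ld_l}} = \fr{c_l \cdot \theta(j)}, \qquad j \in \Z.
\end{equation}
Let $\Pi$ be the set of maximal prime powers dividing $ZQ$, and let $B =
\sum_{\pi \in \Pi} \pi$. The system has three kinds of tasks:
\begin{center}
  \medskip
  \begin{tabular}{l l l l}\toprule
    Kind & One task for each & $C_i$ & $p_i$\\\midrule
    term & $l$ & $Bw_l$ & $z_ld_l$\\
    guard & $z \in \cZ$ & $(BW+1)z$ & $z$\\
    tuning & $\pi \in \Pi$ & $a_\pi$ & $\pi$\\\bottomrule
  \end{tabular}
  \medskip
\end{center}
Every $p_i$ divides $ZQ$. Thus, by the Chinese remainder theorem, we can choose
the integers $a_\pi \in [\pi]$ so that
\[
  M = \sum_i \frac{C_i}{p_i} + \frac{BW}{ZQ}
\]
is an integer.\footnote{Sums of fractions with small coprime denominators are
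  also used by \citet{woj} to obtain strong NP-hardness for rational versions of
  knapsack problems.} The period of task $i$ is $T_i = Mp_i$.

\begin{thm}
  \label{thm:real}
  Fix $s \ge 1$ and $\gamma > 0$. From a sawtooth program of width $s$ and size
  $S$, we can compute in $\poly(S)$ time a system with
  \[
    n, T_{\max} \le \poly(S), \qquad 1 - 1/Q < U < 1, \qquad
    \hyp \le Q \cdot 2^{\bigO(S^\gamma)},
  \]
  for which the following statements are true:
  \begin{enumerate}
  \item If $j \in [Q]$ and $E(j) \le -1$, then $L_a \le j\hyp/Q$.
  \item For some $j \in [Q]$ with $E(j) \le 0$, we have $L_a = \rbf(j\hyp/Q)$
    and $L_a > (j-1)\hyp/Q$.
  \end{enumerate}
\end{thm}
\begin{proof}
  Every $\pi \in \Pi$ is one of the primes $q_a$ or divides an element of $\cZ$.
  Thus, $B$, $n$, the wcets, the numbers $p_i$, and $M$ are at most $\poly(S)$.
  The numbers $Z$ and $Q$ have polynomially many bits, so the construction takes
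  polynomial time. The tuning tasks ensure that $\hyp = MZQ$. The definition of
  $M$ gives $1 - U = BW/(MZQ)$. Any guard task shows that $M > BW$, and hence $1
  - U < 1/Q$.

  For $u \in [ZQ]$, Equation~\eqref{eq:delta} becomes
  \[
    \delta(Mu) = \sum_i C_i\fr{-u/p_i} - \frac{BWu}{ZQ}.
  \]
  If some $z \in \cZ$ does not divide $u$, then its guard task contributes at
  least $BW + 1$, and $\delta(Mu) > 0$. Otherwise, $u = Zj$ for some $j \in
  [Q]$, and $Mu = j\hyp/Q$. In this case, the guard tasks contribute zero, the
  term tasks contribute $BF(\theta(j))$ by~\eqref{eq:term}, and the tuning tasks
  contribute between $0$ and $B$. Therefore,
  \begin{equation}
    \label{eq:sandwich}
    BE(j) \le \delta(j\hyp/Q) \le BE(j) + B.
  \end{equation}
  The right inequality proves the first statement.

  For the second statement, let $u = \ceil{L_a/M} \in [ZQ]$. All periods are
  multiples of $M$, so $\rbf(Mu) = \rbf(L_a) = L_a \le Mu$. Thus, $\delta(Mu)
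  \le 0$. It follows that $u = Zj$ for some $j \in [Q]$, and that $E(j) \le 0$
  by~\eqref{eq:sandwich}. Finally, $L_a > Mu - M \ge (j-1)\hyp/Q$.
\end{proof}

\section{The exponent of the hyper-period}
\label{sec:seth}

Fix $k \ge 3$ and $\eps \in (0,1)$, and consider an instance of Max-$k$-SAT with
$N$ variables and threshold $v$. We construct a sawtooth program in which $Q$ is
not much larger than $2^N$. The polynomials in this section depend on $k$ and
$\eps$.

\subsection{Encoding assignments}

Let $\lambda = \ceil{(6/\eps)\log_2 N}$. Divide the variables into $r =
\ceil{N/\lambda}$ blocks of at most $\lambda$ variables. Let $q =
N^22^\lambda$, and choose distinct primes
\[
  q_1, \dotsc, q_r \in (q, 2q], \qquad q_0 \in (2(2q)^k, 4(2q)^k].
\]
The program uses these $r+1$ primes. Since $\log_2(2q) \le (1 +
\eps/2)\lambda$, we have
\begin{equation}
  \label{eq:Q}
  N \le \log_2 Q \le (1 + \eps/2)N + \bigO(\log N).
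\end{equation}
A vector $\theta = (\theta_0, \dotsc, \theta_r)$ as in~\eqref{eq:crt}
\emph{encodes} the assignment in which block $a \in [r]$ takes its values from
the lowest bits of the integer $q_a\theta_a$. Put
\[
  \sigma = \sum_{a \in [r]} \theta_a, \qquad
  x = q_0\fr{2\theta_0} \in \{0, \dotsc, q_0 - 1\}.
\]
Every assignment has an encoding with $\sigma \le r2^\lambda/q \le 1/N$.

The coordinate $\theta_0$ replaces the missing offsets. If $x = 1$, that is, if
$\theta_0 = (q_0+1)/(2q_0)$, then $2g\theta_0 \equiv g/q_0 \pmod 1$ for every
integer $g$.

\subsection{Testing clauses}

Consider a clause, and let $I \subseteq [r]$ be the set of at most $k$ blocks
that it meets. A \emph{forbidden pattern} of the clause is a tuple
$(\theta^*_a)_{a \in I}$ that encodes values falsifying it. For each forbidden
pattern, let $\zeta^* = \fr{\sum_{a \in I}\theta^*_a}$ and $g =
\floor{q_0\zeta^*}$, and define the \emph{test}
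\[
  \fr{\zeta - 2(g+1)\theta_0} + \fr{2(g-1)\theta_0 - \zeta},
  \qquad \text{where } \zeta = \sum_{a \in I}\theta_a.
\]
Let $\nu$ be the number of tests over all clauses, and let $G(\theta) \ge 0$ be
their sum. We have $v < \nu \le \poly(N)$.

\begin{lem}
  \label{lem:test}
  If $x = 1$ and the assignment encoded by $\theta$ falsifies exactly $f$
  clauses, then $q_0G(\theta) = \nu(q_0 - 2) + q_0f$.
\end{lem}
\begin{proof}
  If $x = 1$, then a test equals $\fr{\zeta - (g+1)/q_0} + \fr{(g-1)/q_0 -
    \zeta}$. This is $2 - 2/q_0$ if $\zeta$ lies modulo $1$ in the open interval
  from $(g-1)/q_0$ to $(g+1)/q_0$, and it is $1 - 2/q_0$ otherwise. The interval
  contains $\zeta^*$. Distinct tuples $(\theta_a)_{a \in I}$ give values of
  $\zeta$ whose distance modulo $1$ is at least $1/\prod_{a \in I} q_a > 2/q_0$.
  Thus, the test takes the larger value exactly when $\theta$ agrees with its
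  pattern. This happens for one test of each falsified clause and for no other
  test.
\end{proof}

\subsection{The reduction}

Let $A = 4\nu$ and $K = \nu(q_0 - 2) + q_0v + 2$, so that $K \le Aq_0/2$. The
program is given by
\[
  W = 2Aq_0, \qquad
  F(\theta) = (W+1)\sigma + q_0(Aq_0 + A - K)\fr{2\theta_0} + q_0G(\theta).
\]
Since $\sigma = \sum_{a \in [r]}\fr{\theta_a}$, this is a sawtooth program of
width $k+1$ and size $\poly(N)$.

\begin{thm}
  \label{thm:seth}
  Fix $k \ge 3$ and $\eps \in (0,1)$. From an instance of Max-$k$-SAT with a
  sufficiently large number $N$ of variables, we can compute in polynomial time
  a system with
  \[
    n, T_{\max} \le \poly(N), \qquad \hyp \le 2^{(1+\eps)N},
  \]
  for which the following statements are true:
  \begin{enumerate}
  \item For a yes-instance, $L_a \le (1/2 + 2/N)\hyp$.
  \item For a no-instance, $L_a = U\hyp > (1 - 2^{-N})\hyp$.
  \end{enumerate}
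\end{thm}
\begin{proof}
  Apply Theorem~\ref{thm:real} to the above program, with a constant $\gamma$ so
  small that $S^\gamma \le \sqrt{N}$. The bound on $\hyp$ follows
  from~\eqref{eq:Q}.

  Let $j \in [Q-1]$ and $\theta = \theta(j)$. Then $j/Q \le \theta_0 + \sigma$,
  with equality if $\theta_0 + \sigma < 1$. The integer $2q_0\theta_0$ equals
  $x$ if $x$ is even, and $x + q_0$ if $x$ is odd. Therefore,
  \begin{equation}
    \label{eq:E}
    E(j) \ge \sigma + P(x) + q_0G(\theta), \qquad
    P(x) = (Aq_0 - K)x - Aq_0 \cdot (x \bmod 2),
  \end{equation}
  again with equality if $\theta_0 + \sigma < 1$. There are three cases.
  \begin{itemize}
  \item If $x = 0$, then $\theta_0 = 0$. Since $j \ne Q$, we have $\sigma > 0$,
    and hence $E(j) > 0$.
  \item If $x \ge 2$, then $P(x) > 0$ because $Aq_0 - K \ge Aq_0/2$. Hence, $E(j)
    > 0$.
  \item If $x = 1$, then $P(x) = -K$. By Lemma~\ref{lem:test}, the lower bound
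    in~\eqref{eq:E} equals $\sigma - 2 + q_0(f - v)$, where $f$ is the number of
    clauses falsified by the encoded assignment.
  \end{itemize}

  For a yes-instance, encode an assignment with $f \le v$ so that $\sigma \le
  1/N$, and take $x = 1$. The corresponding $j$ satisfies $j/Q = \theta_0 +
  \sigma \le 1/2 + 2/N$ and $E(j) \le \sigma - 2 \le -1$. The first statement of
  Theorem~\ref{thm:real} gives the claim.

  For a no-instance, we always have $f > v$, so $E(j) > 0$ for all $j \in
  [Q-1]$. The second statement of Theorem~\ref{thm:real} must then hold with $j
  = Q$. Thus, $L_a = \rbf(\hyp) = U\hyp$, and $U > 1 - 1/Q \ge 1 - 2^{-N}$.
\end{proof}

\subsection{Implications for $L_a$ and the kernel}

\begin{cor}
  \label{cor:np}
  Deciding whether a system satisfies $L_a \le 2\hyp/3$ is strongly NP-complete.
\end{cor}
\begin{proof}
  A positive integer $t \le 2\hyp/3$ with $\rbf(t) \le t$ is a certificate of
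  polynomial length. Hardness follows from Theorem~\ref{thm:seth} with $k = 3$
  and $v = 0$.
\end{proof}

\begin{cor}
  \label{cor:seth}
  Suppose that, for some $\eps \in (0,1)$, an algorithm approximates $L_a$
  within $2 - \eps$ in
  \[
    X^{1-\eps}\poly(n, T_{\max})
  \]
  running time, where $X$ is one of $\hyp$, $L_a$, and $1/(1-U)$. Then, for
  every $k$, Max-$k$-SAT can be solved in $2^{(1-\eps^2)N}\poly(N)$ time. In
  particular, SETH is false.
\end{cor}
\begin{proof}
  For large $N$, we have $(2-\eps)(1/2 + 2/N) < 1 - 2^{-N}$, so the algorithm
  separates the two cases of Theorem~\ref{thm:seth}. For each choice of $X$, we
  have $X \le \hyp \le 2^{(1+\eps)N}$.
\end{proof}

For all three choices of $X$, fixed-point iteration and CP-KERN compute $L_a$
exactly in $X\poly(n, T_{\max})$ time, so the exponent is tight. The computation
of $L_a$ is the instance of the kernel with search interval $[a,b] = [1,\hyp]$
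and no shifts. Thus, under SETH, the kernel cannot be solved in
$(b-a)^{1-\eps}\poly(n, T_{\max})$ time even in this special case.

\section{Larger approximation factors}
\label{sec:approx}

The function $\rbf$ is subadditive, so the positive solutions of $\rbf(t) \le t$
are closed under addition. To obtain a large gap, we start from a problem with
the same closure property: finding a small nonzero solution of a homogeneous
linear system in nonnegative integers.

\subsection{A homogeneous linear system}

An assignment will be represented by the table of values of a polynomial. A
small solution of the linear system may look like a mixture of several tables,
and unique factorization will extract one assignment from it.\footnote{Separating
  a mixture of polynomials by factoring a bivariate polynomial goes back to
  \citet{alrs}. We recall the use of low-degree constraints on power sums in a
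  hardness reduction from work on the closest vector problem \citep{openai}. No
  result from either work is needed here.}

\begin{lem}
  \label{lem:gap}
  From a 3-SAT instance with $N \ge 2$ variables, we can compute in polynomial
  time an integer $\Gamma \ge 1$ and an integer matrix $A$ with at most three
  nonzero entries per row, such that $\Gamma$ and the absolute values of the
  entries are at most $\poly(N)$, and the following statements are true:
  \begin{enumerate}
  \item If the instance is satisfiable, then $Ay = 0$ has a nonzero nonnegative
    integral solution with $\lVert y\rVert_1 \le 2\Gamma$.
  \item Otherwise, every nonzero nonnegative integral solution has $\lVert
    y\rVert_1 > N\Gamma$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Choose a prime $p \in (N^2, 2N^2]$, and identify the Boolean variables with
  the elements $1, \dotsc, N$ of the field $\F_p$. Let $C$ range over the
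  clauses, $\tau$ over the assignments to the variables of $C$ that satisfy $C$,
  and $\xi$ and $v$ over $\F_p$. We introduce a \emph{primary} unknown $y(C,
  \tau, \xi, v)$ for each such tuple, and impose four conditions:
  \begin{enumerate}
  \item[(i)] $y(C, \tau, \xi, v) = 0$ if $\xi$ is a variable of $C$ and $v \ne
    \tau(\xi)$.
  \item[(ii)] $h(C, \tau) = \sum_v y(C, \tau, \xi, v)$ does not depend on $\xi$.
  \item[(iii)] $\sum_\tau y(C, \tau, \xi, v)$ does not depend on $C$.
  \item[(iv)] For $l \in [N]$, the map $\xi \mapsto \sum_v y(C, \tau, \xi,
    v)v^l$ is given by a polynomial over $\F_p$ of degree at most $lN$.
  \end{enumerate}
  The number $h = \sum_\tau h(C, \tau)$ does not depend on $C$, and every primary
  unknown is at most $h$.

  Condition (iv) is a list of polynomially many homogeneous linear congruences
  modulo $p$. We write each one as $a \cdot y = pz$, where the entries of $a$
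  lie in $\{0, \dotsc, p-1\}$ and $z$ is a new unknown. We also introduce an
  unknown for $h$. Every equation now equates two linear forms with nonnegative
  coefficients. Introducing unknowns for the partial sums of these forms leaves
  at most three unknowns in each equation. If there are $R$ unknowns at this
  point, then each is at most $pRh$, so their sum is at most $\Gamma h$ for
  $\Gamma = pR^2$. We add a last unknown, which is required to equal $\Gamma h$.
  Every nonnegative solution then satisfies
  \[
    \Gamma h \le \lVert y\rVert_1 \le 2\Gamma h.
  \]

  Given a satisfying assignment, let $f$ be a polynomial of degree less than $N$
  that interpolates it on $1, \dotsc, N$. Set $y(C, \tau, \xi, f(\xi)) = 1$
  whenever $\tau$ is the restriction of the assignment to $C$, and set all other
  primary unknowns to zero. This extends to a solution with $h = 1$.

  Conversely, consider a solution with $1 \le h \le N$. It remains to show that
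  the instance is satisfiable. For fixed $C$, $\tau$, and $\xi$, regard $y(C,
  \tau, \xi, \cdot)$ as a multiset of $h(C, \tau) \le N$ elements of $\F_p$.
  Since $N < p$, Newton's identities and (iv) imply that its $l$-th elementary
  symmetric function is a polynomial in $\xi$ of degree at most $lN$. Thus,
  there is a polynomial $G_{C,\tau} \in \F_p[X, Y]$, monic in $Y$ and of degree
  at most $h(C,\tau)N$ in $X$, such that
  \[
    G_{C,\tau}(\xi, Y) = \prod_v (Y - v)^{y(C, \tau, \xi, v)},
    \qquad \xi \in \F_p.
  \]
  The product $\prod_\tau G_{C,\tau}$ has degree at most $hN < p$ in $X$. By
  (iii), its value at each $X = \xi$ does not depend on $C$. Hence, it is the
  same polynomial $G$ for all clauses.

  $G$ is monic of degree $h \ge 1$ in $Y$, so it has an irreducible factor $G_0$
  that is monic of positive degree in $Y$. For each clause $C$, the factor $G_0$
  divides $G_{C,\tau_C}$ for some $\tau_C$. If $\xi$ is a variable of $C$, then
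  (i) shows that $G_0(\xi, Y)$ is a positive power of $Y - \tau_C(\xi)$. Thus,
  the assignments $\tau_C$ agree on shared variables, and together they satisfy
  all clauses.
\end{proof}

\subsection{The reduction}

\begin{thm}
  \label{thm:approx}
  There is a constant $c > 0$ such that approximating $L_a$ within
  $(nT_{\max})^c$ is strongly NP-hard.
\end{thm}
\begin{proof}
  Take $A$ and $\Gamma$ from Lemma~\ref{lem:gap}. Let $A$ have $m$ rows and $r$
  columns, and let $\alpha \ge 1$ bound the absolute values of its entries. Put
  $Y = N\Gamma$ and $\eta = 1/(2\alpha Y)$. Choose an integer $q \le \poly(N)$
  such that $q \ge 2r$, $q > (m+1)Y/\eta$, and $(q, 2q]$ contains distinct
  primes $q_1, \dotsc, q_r$.

  We identify a vector $\theta$ as in~\eqref{eq:crt} with the integral vector
  $y$ given by $y_i = q_i\theta_i$, and we put $\sigma = \sum_i \theta_i$. For
  each of the $2m$ rows $a$ of $A$ and $-A$, define an integral vector $c(a)$ by
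  $c_i(a) = \ceil{\eta a_iq_i}$. It has at most three nonzero entries, and
  \begin{equation}
    \label{eq:row}
    \eta\,(a \cdot y) \le c(a) \cdot \theta \le \eta\,(a \cdot y) + \sigma.
  \end{equation}
  We apply Theorem~\ref{thm:real}, with $s = 3$ and $\gamma = 1$, to the program
  \[
    W = 2q(2m+2), \qquad
    F(\theta) = 2q\Big(\sigma + \sum_a \fr{c(a) \cdot \theta}\Big).
  \]
  The resulting system has $nT_{\max} \le \poly(N)$.

  Suppose that the instance is satisfiable, and let $y$ be a solution with $1
  \le \lVert y\rVert_1 \le 2\Gamma$. Then $1/(2q) \le \sigma \le 2\Gamma/q < 1$,
  and the corresponding $j$ satisfies $j/Q = \sigma$. By~\eqref{eq:row}, each
  $\fr{c(a) \cdot \theta}$ is at most $\sigma$. Thus, $E(j) \le -2q\sigma \le
  -1$, and
  \[
    L_a \le \frac{2\Gamma}{q}\hyp.
  \]

  Suppose that the instance is unsatisfiable. Let $j$ be as in the second
  statement of Theorem~\ref{thm:real}, and assume for a contradiction that $j/Q
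  \le Y/(2q)$. For $\theta = \theta(j)$, the inequality $E(j) \le 0$ gives
  \begin{equation}
    \label{eq:small}
    \sigma + \sum_a \fr{c(a) \cdot \theta} \le \frac{(m+1)Y}{q} < \eta \le
    \frac12.
  \end{equation}
  Both $\sigma$ and $j/Q$ are less than one, so they are equal. It follows that
  $0 < \lVert y\rVert_1 \le 2q\sigma \le Y$, and hence $Ay \ne 0$. Some row $a$
  of $A$ or $-A$ therefore satisfies $-\alpha Y \le a \cdot y \le -1$. Since
  $\sigma < \eta$, Equation~\eqref{eq:row} gives $-1/2 \le c(a) \cdot \theta <
  0$. Then $\fr{c(a) \cdot \theta} \ge 1/2$, which contradicts~\eqref{eq:small}.
  Thus, $j > QY/(2q) \ge 1$, and
  \[
    L_a > \frac{j-1}{Q}\hyp \ge \frac{j}{2Q}\hyp > \frac{N\Gamma}{4q}\hyp.
  \]

  The two bounds differ by a factor of $N/8$. For a small enough constant $c >
  0$ and all large $N$, this factor exceeds $(nT_{\max})^c$.
\end{proof}

\section{CP-KERN at factor two}
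\label{sec:two}

Suppose that CP-KERN checks in each iteration whether $\rbf(2t_k) \le 2t_k$, and
returns $2t_k$ if so. Since $t_k \le L_a \le 2t_k$ in that case, the algorithm
approximates $L_a$ within $2$. In this section, we bound the number of failed
checks in terms of $n$ and $U$ alone.

\subsection{Times with a small backlog}

We call task $i$ \emph{hot} at time $t$ if $\fr{-t/T_i} \ge 1/2$, and we denote
the total wcet of the hot tasks by $H(t)$. From~\eqref{eq:delta}, we get
\begin{equation}
  \label{eq:double}
  \delta(2t) = 2\delta(t) - H(t).
\end{equation}
Thus, if the check fails at a time with a small backlog, then little work is hot
at that time. The next lemma shows that such times are rare.

\begin{lem}
  \label{lem:rare}
  Let $x > 0$, and let $\mathcal{S}$ be a finite nonempty set of times $t$ with
  $\delta(t) \le x$ and $\delta(2t) > 0$. Then the union of the intervals $[t,
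  t+x]$, $t \in \mathcal{S}$, has measure at most $34x/(1-U)$.
\end{lem}
\begin{proof}
  By~\eqref{eq:double}, we have $\delta(t) > 0$ and $H(t) < 2x$ on
  $\mathcal{S}$. Let $d_i(t)$ be the distance from $t$ to the nearest multiple
  of $T_i$, and let
  \[
    \psi(t) = \sum_i U_id_i(t) - (1-U)t.
  \]
  The terms of $\psi$ and $\delta$ differ only for hot tasks, and $\delta(t) -
  H(t) \le \psi(t) \le \delta(t)$. Thus, $\psi$ varies by at most $3x$ on
  $\mathcal{S}$.

  A \emph{gap} $g$ is a pair $t < t'$ of consecutive points of $\mathcal{S}$.
  Let $\ell_g = t' - t$, and let $B_g$ be the set of tasks that are hot at $t$
  or at $t'$. For $\lambda \ge 0$, define
  \begin{align*}
    V(\lambda) &= \lambda + \sum_g \min\{\lambda, \ell_g\},\\
    G(\lambda) &= 16x + (1-U)\lambda + \sum_i U_i\min\{\lambda, T_i/2\},\\
    b_g(\lambda) &= \sum_{i \in B_g,\ T_i > 2\lambda} U_i.
  \end{align*}
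  The measure in the statement is $V(x)$. We have $\int_0^\infty b_g = \sum_{i
    \in B_g} C_i/2 \le 2x$. The functions $V$ and $G$ are continuous and
  piecewise linear, and we use their right derivatives. Cutting $\mathcal{S}$ at
  the gaps longer than $\lambda$ leaves exactly $V'(\lambda)$ \emph{clusters}.
  Moreover,
  \[
    G'(\lambda) = 1 - U + \sum_{T_i > 2\lambda} U_i, \qquad
    G(\lambda) = 16x + \lambda G'(\lambda) + \sum_{T_i \le 2\lambda} C_i/2.
  \]

  Fix $\lambda$ and a cluster. Consider a gap $g = (t, t')$ in the cluster and a
  task with $T_i > 2\lambda$. We always have $d_i(t') - d_i(t) \le \ell_g$.
  Suppose that $i \notin B_g$. Then the last multiple of $T_i$ strictly before
  $t'$ is more than $T_i/2 > \ell_g$ away from $t'$. Thus, $t$ and $t'$ have the
  same next multiple, which is the nearest multiple for both, and $d_i(t') -
  d_i(t) = -\ell_g$. For a task with $T_i \le 2\lambda$, the term $U_id_i$
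  changes by at most $C_i/2$ over the entire cluster. Comparing $\psi$ at the
  two ends of the cluster gives
  \[
    -3x \le \sum_{T_i \le 2\lambda} C_i/2 -
    \sum_{g \text{ in the cluster}} \ell_g\big(G'(\lambda) - 2b_g(\lambda)\big).
  \]
  We rearrange, add $\lambda G'(\lambda)$ to both sides, and sum over the
  clusters to get
  \[
    V(\lambda)G'(\lambda) \le V'(\lambda)G(\lambda) +
    2\sum_{g:\ \ell_g \le \lambda} \ell_gb_g(\lambda).
  \]
  Since $G$ is increasing, it follows that
  \[
    \left(\frac{V}{G}\right)'(\lambda) \ge
    -2\sum_{g} \frac{\ell_gb_g(\lambda)}{G(\ell_g)^2}.
  \]

  As $\lambda \to \infty$, the ratio $V/G$ tends to $1/(1-U)$, so $\mu = \sup
  V/G$ is finite. Integrating from any $\lambda$ to infinity gives
  \[
    \mu \le \frac{1}{1-U} + 4x\sum_g \frac{\ell_g}{G(\ell_g)^2}.
  \]
  Using $\sum_{g:\ \ell_g \le \lambda} \ell_g \le V(\lambda) \le \mu
  G(\lambda)$, we can bound the last sum:
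  \[
    \sum_g \frac{\ell_g}{G(\ell_g)^2}
    = \int_0^\infty \Big(\sum_{g:\ \ell_g \le \lambda} \ell_g\Big)
    \frac{2G'(\lambda)}{G(\lambda)^3}\,d\lambda
    \le \mu\int_0^\infty \frac{2G'(\lambda)}{G(\lambda)^2}\,d\lambda
    = \frac{\mu}{8x}.
  \]
  Thus, $\mu \le 2/(1-U)$. The lemma follows because $G(x) \le 17x$.
\end{proof}

\subsection{The number of iterations}

\begin{thm}
  \label{thm:two}
  At most $68n/(1-U)$ indices $k \ge 1$ satisfy $\rbf(2t_k) > 2t_k$. Thus,
  CP-KERN with the above check approximates $L_a$ within $2$ in
  \[
    \bigO\left(\frac{n^2\log (2n)}{1-U}\right)
  \]
  arithmetic operations.
\end{thm}
\begin{proof}
  Let $k \ge 1$ satisfy $\delta(2t_k) > 0$. By~\eqref{eq:double}, we have
  $\delta(t_k) > 0$, and hence $t_k < L_a$. Call task $i$ \emph{active} if a
  multiple of $T_i$ lies in $[t_{k-1}, t_k)$. In the equality that defines $t_k$
  (see~\eqref{eq:cp}), the maximum is $t_k/T_i$ for an active task and
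  $\ceil{t_k/T_i}$ for any other task. Therefore,
  \[
    \delta(t_k) = \sum_{i \text{ active}} C_i\fr{-t_k/T_i}.
  \]
  In particular, some task is active. We charge $t_k$ to an active task $i$ with
  the largest period. Then $\delta(t_k) \le UT_i \le T_i$.

  Let $\mathcal{S}_i$ be the set of dual bounds charged to task $i$. For any two
  of them, $t < t'$, a multiple of $T_i$ lies in $[t, t')$. Thus, any three of
  them span more than $T_i$, and no point lies in more than two of the intervals
  $[t, t+T_i]$, $t \in \mathcal{S}_i$. Lemma~\ref{lem:rare} with $x = T_i$ gives
  $\lvert\mathcal{S}_i\rvert \le 68/(1-U)$. Summing over the tasks completes the
  proof.
\end{proof}

The following example shows that the bound on the number of iterations is tight
up to a constant factor, simultaneously in $n$ and $1/(1-U)$.

\begin{exmp}
  Let $n \ge 6$ and $m = n-1$. Let $\kappa$ be a positive multiple of $4$, and
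  put $P = \kappa(2^m - 1)$. Consider the system
  \[
    C_i = \kappa2^{i-1},\quad T_i = P + 2^{i-1} - 1 \quad (i \in [m]),
    \qquad C_n = 1,\quad T_n = 100\kappa P.
  \]
  The first $m$ wcets add up to $P$, so
  \[
    1 - U = \sum_{i \in [m]} \frac{C_i}{P} \cdot \frac{2^{i-1}-1}{T_i} -
    \frac{1}{T_n}.
  \]
  The sum is at most $1/(2\kappa)$, and its last term is at least
  $1/(12\kappa)$. Thus, $2\kappa \le 1/(1-U) \le 14\kappa$.

  First, we show that $L_a > \kappa P$. Let $t \in (hP, (h+1)P]$ for an integer
  $h$ with $0 \le h < \kappa$, and let $i$ be the largest index in $[m]$ with
  $hT_i < t$. Since $(h-1)T_m \le hP$, we have $\rbf(t) \ge 1 + hP + \kappa(2^i -
  1)$. If $i = m$, then this exceeds $(h+1)P \ge t$. Otherwise, it exceeds
  $hT_{i+1} \ge t$.

  Next, let $\kappa/4 \le h < \kappa/2$ and $i \in [m-4]$. We claim that $t_k
  \le hT_i$ implies $t_{k+1} \le hT_{i+4}$. Put $t = hT_{i+4} = hP + \Delta$,
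  where $\kappa2^i \le \Delta \le P$. The maximum in~\eqref{eq:cp} is at most
  $h+1$ for the tasks before $i$, at most $h + \Delta/P$ for the tasks $i,
  \dotsc, i+3$, at most $h$ for the tasks $i+4, \dotsc, m$, and equal to $1$ for
  task $n$. The tasks $i, \dotsc, i+3$ have total wcet at most $P/2$. Thus, the
  left side of~\eqref{eq:cp} is at most $hP + \kappa2^{i-1} + \Delta/2 \le t$,
  which proves the claim.

  Consequently, each of the disjoint intervals $(hT_i, hT_{i+4}]$ with $\kappa/4
  \le h < \kappa/2$ and $i \in \{1, 5, 9, \dotsc\} \cap [m-4]$ contains a dual
  bound. All these intervals lie below $L_a/2$. Hence, CP-KERN spends at least
  $(\kappa/4)\floor{(n-2)/4} = \Omega(n/(1-U))$ iterations before its dual bound
  reaches $L_a/2$.
\end{exmp}

\section{Conclusion}
\label{sec:conc}

The synchronous busy period is determined by wcets and periods alone, and these
suffice to encode hard problems with polynomially bounded numbers. For systems
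with zero release jitter and $U < 1$, we have shown that
\begin{itemize}
\item under SETH, no algorithm lowers the exponent of $\hyp$ in the running time
  of CP-KERN, even if it may spend a pseudo-polynomial factor and err by a fixed
  factor less than two;
\item unless $\mathrm{P} = \mathrm{NP}$, no pseudo-polynomial algorithm
  approximates $L_a$ within $(nT_{\max})^c$, for a small constant $c > 0$; and
\item CP-KERN reaches a factor of two in $\Theta(n/(1-U))$ iterations in the
  worst case.
\end{itemize}
Theorem~\ref{thm:approx} shows that, unless $\mathrm{P} = \mathrm{NP}$, no
algorithm can replace the factor $1/(1-U)$ in Theorem~\ref{thm:two} by a
polynomial in $n$ and $T_{\max}$. Corollary~\ref{cor:seth} does not cover the
factor two itself, and we leave open whether some algorithm attains that factor
with a smaller power of $1/(1-U)$.

\begin{thebibliography}{99}

\bibitem[Ar et~al.(1998)]{alrs}
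S.~Ar, R.~J. Lipton, R.~Rubinfeld, and M.~Sudan.
Reconstructing algebraic functions from mixed data.
\emph{SIAM Journal on Computing}, 28(2), 1998.

\bibitem[Deppert and Jansen(2022)]{dj}
M.~A. Deppert and K.~Jansen.
The power of duality: Response time analysis meets integer programming.
arXiv:2210.02361, 2022.

\bibitem[Eisenbrand and Rothvo{\ss}(2008)]{er}
F.~Eisenbrand and T.~Rothvo{\ss}.
Static-priority real-time scheduling: Response time computation is NP-hard.
In \emph{IEEE Real-Time Systems Symposium}, 2008.

\bibitem[Ekberg and Yi(2015)]{ey15}
P.~Ekberg and W.~Yi.
Uniprocessor feasibility of sporadic tasks with constrained deadlines is
strongly coNP-complete.
In \emph{Euromicro Conference on Real-Time Systems}, 2015.

\bibitem[Ekberg and Yi(2017)]{ey17}
P.~Ekberg and W.~Yi.
Fixed-priority schedulability of sporadic tasks on uniprocessors is NP-hard.
In \emph{IEEE Real-Time Systems Symposium}, 2017.

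\bibitem[Erd\H{o}s and R\'enyi(1965)]{erdos}
P.~Erd\H{o}s and A.~R\'enyi.
Probabilistic methods in group theory.
\emph{Journal d'Analyse Math\'ematique}, 14, 1965.

\bibitem[Impagliazzo and Paturi(2001)]{ip}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62(2), 2001.

\bibitem[Lehoczky(1990)]{lehoczky}
J.~P. Lehoczky.
Fixed priority scheduling of periodic task sets with arbitrary deadlines.
In \emph{IEEE Real-Time Systems Symposium}, 1990.

\bibitem[Leung and Whitehead(1982)]{lw}
J.~Y.-T. Leung and J.~Whitehead.
On the complexity of fixed-priority scheduling of periodic, real-time tasks.
\emph{Performance Evaluation}, 2(4), 1982.

\bibitem[OpenAI(2026)]{openai}
OpenAI.
Manuscript on polynomial-factor hardness of the closest vector problem, 2026.
Cited from memory.

\bibitem[Ripoll et~al.(1996)]{ripoll}
I.~Ripoll, A.~Crespo, and A.~K. Mok.
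Improvement in feasibility testing for real-time tasks.
\emph{Real-Time Systems}, 11(1), 1996.

\bibitem[Singh(2022)]{singh}
A.~Singh.
Cutting-plane algorithms for preemptive uniprocessor real-time scheduling
problems.
arXiv:2210.11185, 2022.

\bibitem[Spuri(1996)]{spuri}
M.~Spuri.
Analysis of deadline scheduled real-time systems.
Research Report 2772, INRIA, 1996.

\bibitem[Wojtczak(2018)]{woj}
D.~Wojtczak.
On strong NP-completeness of rational problems.
In \emph{Computer Science Symposium in Russia}, 2018.

\end{thebibliography}

\appendix

\section{Construction of the cofactors}
\label{sec:A}

We prove Lemma~\ref{lem:cof}. The underlying idea, that products of a few random
elements cover a finite abelian group, is due to \citet{erdos}. We need a
deterministic version that treats many groups at once and uses products of
bounded length.

\begin{proof}[Proof of Lemma~\ref{lem:cof}]
  Let $G_l$ be the group of units modulo $d_l$. Since $\sum_a 1/q_a \le 1/2$, we
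  have $\lvert G_l\rvert \ge d_l/2$. Let $R = 4(r+1)S^s$, and let $\Omega$ be
  the set of integers in $[R]$ that are coprime to $Q$. The number of elements
  of $\Omega$ in a given unit class modulo $d_l$ is at least
  \[
    \frac{R}{d_l} - 1 - \sum_{a:\ q_a \nmid d_l}\left(\frac{R}{d_lq_a} + 1\right)
    \ge \frac{R}{2d_l} - (r+1) \ge \frac{R}{4d_l}.
  \]
  Thus, if a subset of $G_l$ contains at least half of $G_l$, then a uniformly
  random $z \in \Omega$ falls into it with probability at least $1/16$.

  Let $g = \ceil{S^{\gamma/2}}$. Given nonempty sets $X_l \subseteq G_l$, we
  first show how to find a set $A \subseteq \Omega$ of size $\bigO(g\log S)$
  whose product sets satisfy
  \begin{equation}
    \label{eq:grow}
    \lvert X_lA\rvert \ge
    \min\big\{g\lvert X_l\rvert,\ \floor{\lvert G_l\rvert/2} + 1\big\}
    \qquad\text{for all } l.
  \end{equation}
  Start with $A = \{1\}$. Let $\Delta_l \ge 0$ be the amount by which the left
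  side of~\eqref{eq:grow} falls short of the right side. If $\Delta_l > 0$, then
  $X_lA$ misses at least half of $G_l$. Adding a random $z \in \Omega$ to $A$
  then enlarges $X_lA$ by a number $\beta_l \le \lvert X_l\rvert$ of elements
  whose expectation is at least $\lvert X_l\rvert/16$. Both $\beta_l$ and
  $\Delta_l$ are at most $g\lvert X_l\rvert$, so the shortfall decreases by
  \[
    \min\{\beta_l, \Delta_l\} \ge \frac{\beta_l\Delta_l}{g\lvert X_l\rvert}.
  \]
  The expected decrease is therefore at least $\Delta_l/(16g)$. By trying all $z
  \in \Omega$, we find one that multiplies $\sum_l \Delta_l$ by at most $1 -
  1/(16g)$. This sum is an integer that is initially at most $S^{s+1}$, so it
  vanishes after $\bigO(g\log S)$ additions.

  Starting from $X_l = \{1\}$, we perform this step $b = \ceil{2s/\gamma}$
  times, replacing $X_l$ by $X_lA$ each time. Let $A_1, \dotsc, A_b$ be the sets
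  found, and let $\mathcal{P}$ be the set of integers $z_1 \dotsm z_b$ with $z_i
  \in A_i$. Since $g^b \ge S^s \ge \lvert G_l\rvert$, the set $\mathcal{P}$
  represents more than half of each $G_l$. For any $e \in G_l$, the subsets
  $\mathcal{P}$ and $e\mathcal{P}^{-1}$ of $G_l$ must then intersect. Thus,
  \[
    \cZ = \{zz' \mid z, z' \in \mathcal{P}\}
  \]
  represents all of $G_l$ for every $l$.

  The elements of $\cZ$ are coprime to $Q$ and at most $R^{2b} = \poly(S)$. Each
  of them divides $\big(\prod_{i \in [b]}\prod_{z \in A_i} z\big)^2$, whose
  logarithm is $\bigO(g\log^2 S) = \bigO(S^\gamma)$. All sets involved have
  polynomial size, so the construction takes polynomial time.
\end{proof}

\end{document}
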